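# OPTIMAL SKETCH SIZE FOR TIME-CONSTRAINED COSINE SIMILARITY, WITH EXTENSIONS TO ARBITRARY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users give timestamped ratings from $\{1,\dots,r\}$ to some of $n$ items. The time-constrained cosine similarity of two users counts an item only if the second user rated it within $\tau$ time units after the first. For $\tau\ge2$, small $\varepsilon$ and $n\ge\varepsilon^{-3}$, we show that the smallest per-user sketch for additive error $\varepsilon$ has

$$\Theta\Big(\varepsilon^{-2}\big(\log\tau+\min\{\log^2\tau,\ \log\log(4\min\{r,1/\varepsilon\})\}\big)\Big)$$

bits, not counting shared randomness and the user's norm. If $\tau\ge\log\min\{r,1/\varepsilon\}$, a one-pass algorithm needs only this much memory per user, plus $O(\log nr)$ bits. When one user is sketched and the other is known in full, we determine the optimal size, in the same range of $\varepsilon$ and $n$, for every nonzero Boolean constraint on the meta-information.

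## FIELD

This paper concerns the space needed to estimate weighted similarity in data streams when ratings are compared under a constraint on timestamps or other meta-information.

## BACKGROUND

One user's influence on another is often measured by how frequently the second repeats an action of the first soon afterwards. A system with many users must do this from short summaries of their histories.

Ahmed, Kutzkov and Nikitaki (US Patent 10,713,579 B2, 2020) extended the STRIP method (K. Kutzkov, A. Bifet, F. Bonchi, A. Gionis, KDD 2013) from binary actions to ratings. Their main result, Theorem 4, estimates the time-constrained inner product within $\varepsilon(|u|+|v|)$, where $|\cdot|$ is the 1-norm. It stores $O(r^2/\varepsilon^2)$ timestamped items per user and spends $O(r\log(1/\varepsilon))$ time per rating. No lower bound is given.

The best later method known to us is priority sampling, analysed by Daliri et al. (M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang. Sampling methods for inner product sketching. PVLDB 2024) after work of Bessa et al. (PODS 2023). It reaches error $\varepsilon\|u\|\|v\|$ with $O(\varepsilon^{-2})$ samples, and less when the supports overlap little. With timestamps from $\{0,\dots,T\}$ attached, it takes $O(\varepsilon^{-2}\log(nrT))$ bits. Hashing the identifiers so that samples do not collide still leaves order $\log(1/\varepsilon)$ bits per sample.

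Without a constraint, $O(\varepsilon^{-2})$ bits suffice for sets (P. Li, A. C. König. b-Bit minwise hashing. WWW 2010) and for unit vectors (I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. 1999). Combined with a dyadic factorization of the time window, the latter result gives $O(\varepsilon^{-2}\log^2\tau)$ bits.

Lower bounds of order $\varepsilon^{-2}$ come from Gap-Hamming (P. Indyk, D. Woodruff, FOCS 2003; D. Woodruff, SODA 2004). Sawettamalya and Yu (arXiv:2607.07396) and Wang (arXiv:2610.15377) proved direct-sum theorems for approximate sums of an arbitrary predicate. Gopalan et al. (arXiv:2511.21015) studied the average of a predicate over a product distribution. These works do not treat weighted vectors with error measured in the 2-norm.

## SUMMARY

Let $\Omega$ be a Boolean constraint, viewed as a matrix. Let $R_1$ and $R_2$ be its one-way and simultaneous randomized communication complexities, and let $\gamma_2$ be the factorization norm. Put

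$$\lambda=\log\log(4\min\{r,1/\varepsilon\}),\qquad K=\min_B\big\{\gamma_2(B)^2+\lambda\|\Omega-B\|_\infty^2\big\},\tag{1}$$

where $B$ ranges over real matrices. For additive error $\varepsilon$ in the constrained cosine similarity, we prove the following.

1. One pass with $O(\varepsilon^{-2}(R_2+\lambda)+\log nr)$ bits per user suffices (Theorem 1).
2. Sketches of $O(\varepsilon^{-2}(R_2+K))$ bits exist. If the second user is known in full, $R_2$ can be replaced by $R_1$ (Theorem 2).
3. For $\Omega\ne0$, small $\varepsilon$ and $n\ge\varepsilon^{-3}$, order $\varepsilon^{-2}(R_1+K)$ bits are necessary, even if the second user is known in full (Theorem 3).

For time windows these bounds meet (Corollary 1).

Since $\|u\|\|v\|\le\frac r2(|u|+|v|)$, Theorem 1 with accuracy $\varepsilon/r$ gives the guarantee of Theorem 4 of Ahmed et al. Each of their stored items is thereby replaced by $O(\log\tau+\log\log4r)$ bits. The bound also improves on the later methods. For example, when $\log\tau=\sqrt{\log(1/\varepsilon)}$, hashed samples and the dyadic factorization both take order $\varepsilon^{-2}\log(1/\varepsilon)$ bits, while the optimum is $\Theta(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$.

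The term $R_1$ in the lower bound is a direct-sum statement of the kind cited above. The main new point is the term $K$. It is the cost of sketching a part $B$ of the constraint linearly and sampling the rest, and we show that no sketch avoids it.

## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1, placed before Theorem 1, gives pseudocode for the one-pass algorithm.

## DETAILED DESCRIPTION

Logarithms are binary unless written $\ln$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For matrices, $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\langle\cdot,\cdot\rangle$ are entrywise.

Let $\mathcal T$ be a finite set of *stamps*. User $u$ rates each item $i$ of a set $I_u\subseteq[n]$ once, with rating $u_i\in\{1,\dots,r\}$ and stamp $s_i$. The stamps of user $v$ are written $t_i$. For a real matrix $A$ on $\mathcal T\times\mathcal T$ and a Boolean matrix $\Omega$, put

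$$uv_A=\sum_{i\in I_u\cap I_v}u_iv_iA(s_i,t_i),\qquad \cos_\Omega(u,v)=\frac{uv_\Omega}{\|u\|\|v\|}.$$

**Sketch Size.** A sketch is computed from one user's data with shared and private random bits. The estimator receives the shared bits and the sketches and norms of two different users. For every input it must return $uv_\Omega\pm\varepsilon\|u\|\|v\|$ with probability at least $2/3$, where $0<\varepsilon\le1/2$. Let $S_2$ be the least worst-case sketch length that permits this. Let $S_1\le S_2$ be the least length when the estimator receives all the data of $v$.

**Measures of the Constraint.** $R_1$ is the number of bits that a holder of $s$ must send to a holder of $t$ who is to output $\Omega(s,t)$. $R_2$ is the number needed when both send one message to a referee. In both cases the coins are public and the error is at most $1/3$. We take $R_1,R_2\ge1$.

The quantity $\gamma_2(B)$ is the least $\gamma\ge0$ such that $B(s,t)=\gamma\langle\phi_s,\psi_t\rangle$ for vectors of length at most 1. It is a norm, and $\gamma_2(B)\ge\|B\|_\infty$ (N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. STOC 2007).

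### Unbiased Codes for Stamps

A *$(\beta,\delta)$-code* for $A$ uses a random seed to turn $s$ into a first message and $t$ into a second. Each message is self-delimiting given the seed and has expected length at most $\beta$. From the seed and the messages, a decoder outputs $\xi$ with $\mathbb E\xi=A(s,t)$ and $\mathbb E\xi^2\le\delta^2$. In a *one-sided* code only the first message is bounded in length.

Part (a) below uses the randomized telescoping of McLeish (2011) and of Rhee and Glynn (2015). Woodruff, Xie and Zhou (arXiv:2612.02270) use a related device for norm estimation.

**Lemma 1.** *(a) $\Omega$ has an $(O(R_2),4)$-code and a one-sided $(O(R_1),4)$-code. (b) The inner product on the unit ball of a Euclidean space has an $(O(1),O(1))$-code.*

*Proof.* (a) For $m\ge0$, let $\xi_m$ be the majority of the first $C(m+1)$ independent runs of the protocol, so that it errs with probability at most $8^{-m}$. Let the seed contain an independent $\ell$ with $\Pr[\ell\ge m]=2^{-m}$. Send the messages of $C(\ell+1)$ runs and output

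$$\xi=\xi_0+\sum_{m\ge1}2^m\mathbf 1[\ell\ge m](\xi_m-\xi_{m-1}).$$

The $m$-th term has $L_2$ norm at most $2^{m/2}(9\cdot8^{-m})^{1/2}=3\cdot2^{-m}$. Hence $\mathbb E\xi^2\le16$ and $\mathbb E\xi=\lim_m\mathbb E\xi_m=\Omega(s,t)$. The expected number of runs is constant.

(b) Let $G$ be a standard Gaussian vector. Round $\langle G,x\rangle$ and $\langle G,y\rangle$ to adjacent integers, independently and without bias, and send them in signed unary. Their product has mean $\langle x,y\rangle$. Its second moment is bounded, by Cauchy–Schwarz and the Gaussian fourth moment. ∎

### Token Sampling Approach

We sample in proportion to squared ratings, as Daliri et al. do. Identifiers are replaced by very short hashes, as in b-bit hashing. Collisions are cancelled by random signs, as in CountSketch (Charikar, Chen, Farach-Colton, 2002).

Fix a $(\beta,\delta)$-code for $A$ and an integer $k\ge1$. Put $h=\lceil\frac12\log k\rceil$ and $F=1+2\min\{h,\lceil\log r\rceil\}$.

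Each item owns a family of *tokens*. For every integer $j\le0$ it owns $4^{-j}$ tokens of level $j$. It owns one further token, whose level is $j\ge1$ with probability $4^{-j}$ and is $-\infty$ otherwise. Thus an item has $4^{-j}$ tokens of level $j$ in expectation, for every integer $j$.

A token $e$ has level $j(e)$, a uniform bucket $g(e)\in[kF]$ and a uniform sign $\sigma(e)$. Each bucket has its own seed for the code. All these choices are shared and independent.

Let $\theta_u$ be the power of two in $[\|u\|/\sqrt k,\,2\|u\|/\sqrt k)$. For each token $e$ of an item $i\in I_u$, user $u$ rounds $u_i$ to an adjacent power of two $\tilde u_e$, without bias and with fresh private coins. Put $z_e=2^{j(e)}\tilde u_e/\theta_u$. If $z_e\ge1$, the user stores a *record*. It holds $g(e)$, $\sigma(e)$, $\log z_e$ in unary, and both messages for $s_i$ under the seed of bucket $g(e)$. The values of user $v$ are written $z'_e$.

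The estimator uses the set

$$\Lambda=\{d\in\mathbb Z:\ |d|\le h,\ |d-\log(\theta_v/\theta_u)|\le\lceil\log r\rceil\},$$

which has at most $F$ elements. Let $w(z,z')=zz'$ if $\min\{z,z'\}=1$ and $\log(z/z')\in\Lambda$, and let $w(z,z')=0$ otherwise. The estimate is $\theta_u\theta_vZ$, where

$$Z=\sum_{g(e)=g(e')}\sigma(e)\sigma(e')\,w(z_e,z'_{e'})\,\xi_{ee'}.\tag{2}$$

Here $e$ and $e'$ range over the records of $u$ and $v$, and $\xi_{ee'}$ is decoded from their messages. For a one-sided code, $u$ stores only first messages and the estimator builds the records of $v$ itself.

**Lemma 2.** *In expectation, a user has at most $8k/3$ records, and they occupy $O(k(1+\beta+\log F))$ bits. Moreover,*

$$\mathbb E(\theta_u\theta_vZ-uv_A)^2\le464\,\delta^2\|u\|^2\|v\|^2/k.$$

*Proof.* Let $a_i$ and $b_i$ be independent and distributed as $\tilde u_e/\theta_u$ and $\tilde v_e/\theta_v$ for a token of item $i$. Since $\tilde u_e\le2u_i$, we have $\sum_i\mathbb Ea_i^2\le2k$, and likewise for $b_i$. A token has $z_e=2^d$ exactly when its level is $d-\log(\tilde u_e/\theta_u)$. Therefore

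$$\mathbb E\,\#\{e:z_e=2^d\}=4^{-d}\sum_i\mathbb Ea_i^2\le2k\,4^{-d}.\tag{3}$$

*Size.* Summing (3) over $d\ge0$ bounds the number of records and shows that the unary fields take $O(k)$ bits. Divide the buckets into $k$ blocks of $F$ and list the records block by block. One bit announces each record and one ends each block. Then $\lceil\log F\rceil$ further bits identify a record's bucket. Message lengths are independent of whether a token is stored, so the size bound follows.

Write $Z=Z_{=}+Z_{\ne}$ according to whether $e=e'$. The signs give $\mathbb EZ_{\ne}=0$ and $\mathbb EZ_{=}Z_{\ne}=0$.

*Bias.* For $e=e'$, the second condition defining $\Lambda$ always holds. Given the rounded values, only the level $j=-\log\min\{a_i,b_i\}$ contributes. Thus

$$\mathbb EZ_{=}=\sum_{i\in I_u\cap I_v}A(s_i,t_i)\,\mathbb E\big[a_ib_i\mathbf 1[|\log(a_i/b_i)|\le h]\big].$$

Without the indicator this is $uv_A/(\theta_u\theta_v)$. When the indicator vanishes, $a_ib_i\le2^{-h}(a_i^2+b_i^2)$. As $\|A\|_\infty\le\delta$, the bias is at most $4\sqrt k\,\delta$.

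*Equal tokens.* Put $w_e=w(z_e,z'_e)$. The same count gives

$$\sum_e\mathbb Ew_e\le\frac{\|u\|\|v\|}{\theta_u\theta_v}\le k,\qquad \sum_e\mathbb Ew_e^2\le\sum_i\mathbb E\max\{a_i,b_i\}^2\le4k.$$

The $w_e$ are independent of one another and of the decoded values. Two decoded values are correlated only through a common bucket, so their covariance is at most $\delta^2/(kF)$. Hence $\operatorname{Var}Z_{=}\le4k\delta^2+k^2\delta^2/(kF)\le5k\delta^2$.

*Distinct tokens.* Average over the signs and then over the buckets. Since distinct tokens are independent, (3) gives

$$\mathbb EZ_{\ne}^2\le\frac{2\delta^2}{kF}\sum_{d\in\Lambda}4^{|d|}\cdot2k4^{-|d|}\cdot2k\le8k\delta^2.$$

The mean square error of $Z$ is therefore at most $29k\delta^2$. Finally, $\theta_u^2\theta_v^2\le16\|u\|^2\|v\|^2/k^2$. ∎

In a stream, $\theta_u$ is not known in advance. We raise a threshold as data arrive, in the manner of Gibbons and Tirthapura (SPAA 2001). Call a list *small* if it has at most $300k$ records and at most 100 times the number of bits in Lemma 2.

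```
Initially N = 0 and θ is the least power of two ≥ 1/√k.

UPDATE(item i, rating u_i, stamp s_i)
  N = N + u_i²
  while θ < √(N/k): DOUBLE
  for each token e of i with 2^(j(e)+1)·u_i ≥ θ:
      round u_i to ũ_e;  z = 2^j(e)·ũ_e/θ
      while z ≥ 1 and the list with this record is not small:
          DOUBLE;  z = z/2
      if z ≥ 1: insert the record

DOUBLE
  θ = 2θ;  halve every stored z;  delete records with z < 1
  if θ ≥ 2r·√(n/k): give up
```
FIG. 1

**Theorem 1.** *For every $\Omega$ and every order of the ratings, a one-pass algorithm with $O(\varepsilon^{-2}(R_2+\lambda)+\log nr)$ bits per user estimates $\cos_\Omega(u,v)$ within $\varepsilon$ with probability at least $2/3$. It spends $O\big((|I_u|+\varepsilon^{-2}\log(2nr))\log(1/\varepsilon)\big)$ operations on user $u$.*

Here evaluating a hash and creating or moving a record each count as one operation. The shared random bits, and the common workspace for hashes and messages, are not charged to a user.

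*Proof.* Use Lemma 1(a) and $k=\lceil C/\varepsilon^2\rceil$, so that $\log F=O(\lambda)$. By Markov's inequality, the complete list at threshold $\theta_u$ is small with probability at least $0.98$. In that event all its sublists are small, so $\theta$ never passes $\theta_u$. The first loop ensures that $\theta$ reaches $\theta_u$. The algorithm therefore ends with exactly the list of Lemma 2, which gives the error bound.

A rating causes $O(1+ku_i^2/N)$ tokens to be examined, where $N$ is the updated squared norm. The ratios $u_i^2/N$ sum to at most $1+\ln(nr^2)$. Keep new records in a buffer of $\lceil k/\log(2k)\rceil$ entries with explicit block numbers, at a cost of $O(k)$ extra bits. Sorting and merging a full buffer takes $O(k)$ operations, or $O(\log k)$ per record. There are $O(\log(2nr))$ doublings, each taking $O(k)$ operations. ∎

**Pearson Correlation.** Ahmed et al. expand the constrained Pearson numerator into four constrained inner products of $u$, $v$ and their support indicators. The mean rating of $u$ times the norm of its indicator is at most $\|u\|$. A constant number of the above sketches, with the means, therefore gives that numerator within $4\varepsilon\|u\|\|v\|$.

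### Splitting the Constraint

**Theorem 2.** *For every $\Omega$, $S_1=O(\varepsilon^{-2}(R_1+K))$ and $S_2=O(\varepsilon^{-2}(R_2+K))$.*

*Proof.* Let $R$ be $R_1$ or $R_2$ as appropriate. Let $B$ attain (1), and put $\gamma=\gamma_2(B)$ and $\delta=\max\{\|\Omega-B\|_\infty,\varepsilon\}$. Since $K\le\lambda$, we have $\delta\le1$. We estimate each of $uv_B$ and $uv_{\Omega-B}$ within $\frac\varepsilon2\|u\|\|v\|$, with failure probability at most $0.1$.

Write $B(s,t)=\gamma\langle\phi_s,\psi_t\rangle$. The block vectors $x=(u_i\phi_{s_i})_i/\|u\|$ and $y=(v_i\psi_{t_i})_i/\|v\|$ lie in the unit ball, and $uv_B=\gamma\|u\|\|v\|\langle x,y\rangle$. An average of $O(1+\gamma^2/\varepsilon^2)$ copies of Lemma 1(b) handles this part.

For the other part, average $\lceil\delta^{-2}\rceil$ copies of the code for $\Omega$. Subtract the average of $1+\lceil\gamma^2\delta^{-2}\rceil$ copies of the code for $B$ given by Lemma 1(b). The result has variance $O(\delta^2)$ and mean of absolute value at most $\delta$. It is thus an $(O((R+\gamma^2)/\delta^2),O(\delta))$-code for $\Omega-B$. Lemma 2 with $k=\lceil C\delta^2/\varepsilon^2\rceil$ gives expected length

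$$O\big(\varepsilon^{-2}(R+\gamma^2+\delta^2\lambda)\big)=O\big(\varepsilon^{-2}(R+K)\big),$$

because $\varepsilon^2\lambda=O(1)$. Discarding a sketch longer than 100 times the total expected length adds at most $0.02$ to the failure probability. ∎

### Lower Bound

We first extract a hard distribution of stamps from (1). Below, a fraction with zero denominator also has zero numerator and is omitted. Entropy, mutual information and divergence are in nats.

**Lemma 3.** *Let $\Omega\ne0$. There are a real matrix $W$ and a distribution $\nu$ on $\mathcal T\times\mathcal T$, with marginals $p$ and $q$, such that $V=\langle W,\Omega\rangle\ge\max\{1,\sqrt K\}$,*

$$|W(s,t)|\le2\sqrt\lambda\,\nu(s,t)\quad\text{for all }s,t,\tag{4}$$

$$\sum_t\frac{(\sum_sa_sW(s,t))^2}{q(t)}\le16\sum_sp(s)a_s^2\quad\text{for all }a\in\mathbb R^{\mathcal T}.\tag{5}$$

*Proof.* The norm $\mathcal N(A)=\min_B\{\gamma_2(B)+\sqrt\lambda\|A-B\|_\infty\}$ satisfies $\mathcal N(\Omega)\ge\max\{1,\sqrt K\}$. By duality there is $W$ with $\langle W,\Omega\rangle=\mathcal N(\Omega)$ and $\langle W,A\rangle\le\mathcal N(A)$ for all $A$. In particular $\|W\|_1\le\sqrt\lambda$.

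Also, the maximum of $\sum W(s,t)\langle\phi_s,\psi_t\rangle$ over vectors of length at most 1 is at most 1. This is a strictly feasible semidefinite program. Its dual supplies nonnegative $p_0,q_0$ of total mass at most 1 such that

$$a^{\mathsf T}Wb\le\sum_sp_0(s)a_s^2+\sum_tq_0(t)b_t^2\quad\text{for all }a,b.$$

Increase $p_0$ and $q_0$ to probability vectors and put $\nu=\frac12(p_0\otimes q_0+|W|/\|W\|_1)$. Then (4) holds, $p_0\le2p$ and $q_0\le2q$. Taking $b_t=(W^{\mathsf T}a)_t/(4q(t))$ gives (5). ∎

The next lemma reduces many items to one. Bounding Fisher information by tensorization follows Hadar, Liu, Polyanskiy and Shayevitz (arXiv:1901.09100). The symbol $\bot$, which will mean "not rated", plays the role of the anchor of Bavarian, Vidick and Yuen (STOC 2017).

**Lemma 4.** *Let $(X_i,Y_i)$, $i\le N$, be independent pairs on finite sets. Let $X_i\sim P$ and $Y_i\sim Q_\eta(\cdot\mid X_i)$, where $Q_\eta=Q_0+\eta Q'$ and $Q_\eta(\bot\mid x)\ge1/2$ for all $x$. Suppose that every distribution $\pi$ on the support of $P$ satisfies*

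$$\sum_{y\ne\bot}\frac{(\sum_x\pi(x)Q'(y\mid x))^2}{\sum_x\pi(x)Q_\eta(y\mid x)}\le\kappa\,D(\pi\|P).\tag{6}$$

*Then, for every function $M$ of $X=(X_1,\dots,X_N)$ and every $G(M,Y)\in[0,1]$,*

$$\Big|\frac{d}{d\eta}\mathbb E_\eta G\Big|\le\sqrt{\kappa H(M)}.$$

*Proof.* Put $U_i=(M,Y_{<i},X_{>i})$. The martingale $\mathbb E[G\mid X,Y_{\le i}]$ has the form $g_i(U_i,Y_i)$. Let $\Delta_i(y)=g_i(U_i,y)-g_i(U_i,\bot)$. The product rule and $\sum_yQ'(y\mid x)=0$ give

$$\frac{d}{d\eta}\mathbb E_\eta G=\sum_i\mathbb E\sum_{y\ne\bot}Q'(y\mid X_i)\Delta_i(y).$$

Condition the $i$-th term on $U_i$, and apply (6) to the conditional law of $X_i$. Since $U_i$ and $Y_i$ are independent given $X_i$, Cauchy–Schwarz yields

$$\Big|\frac{d}{d\eta}\mathbb E_\eta G\Big|^2\le\Big(\sum_i\mathbb E\Delta_i(Y_i)^2\Big)\Big(\kappa\sum_iI(X_i;U_i)\Big).$$

A variance is half the mean squared difference of two independent copies. Keeping only the cases in which one copy of $Y_i$ is $\bot$ gives

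$$\operatorname{Var}(g_i\mid X,Y_{<i})\ge\tfrac12\mathbb E[\Delta_i(Y_i)^2\mid X,Y_{<i}].$$

The expected left sides sum to at most $\operatorname{Var}G\le1/4$. So the first factor is at most $1/2$.

The channel $Q_\eta$ can be simulated by first erasing $X_i$ with probability $1/2$. Hence $I(Y_i;U_i)\le\frac12I(X_i;U_i)$, and

$$\tfrac12I(X_i;U_i)\le I(X_i;U_i\mid Y_i)=H(M\mid Y_{\le i},X_{>i})-H(M\mid Y_{<i},X_{\ge i}).$$

The equality uses the independence of the pairs and the fact that $M$ depends only on $X$. The right sides telescope to at most $H(M)$. So the second factor is at most $2\kappa H(M)$. ∎

We now define the hard input. Put

$$L=1+\lfloor\log\min\{r,\varepsilon^{-1/4}\}\rfloor,\qquad \rho=\frac1{16L},\qquad \alpha=\rho4^{-L}.$$

Then $\lambda\le\log(2+4L)\le5\ln(1+L)$.

For $0\le\ell<L$, the value $X_i=(\ell,s)$ means that $u$ gave item $i$ the rating $2^\ell\le r$ with stamp $s$. It has probability $P(\ell,s)=\rho4^{-\ell}p(s)$. Otherwise $X_i=\bot$, so $P(\bot)\ge1-1/(12L)$.

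The value $Y_i=t$ means that $v$ gave the rating 1 with stamp $t$. For $0\le\eta\le1/(8\sqrt\lambda)$, the joint law is

$$P_\eta((\ell,s),t)=\alpha\big(\nu(s,t)+\eta2^{-\ell}W(s,t)\big),\qquad P_\eta(\bot,t)=\alpha\Big(Lq(t)-\eta\sum_{\ell,s}2^{-\ell}W(s,t)\Big).\tag{7}$$

The remaining mass of each value of $X_i$ goes to $Y_i=\bot$. By (4), each quantity in (7) lies between $\frac12$ and $\frac32$ times its value at $\eta=0$. It follows that $\Pr[Y_i\ne\bot\mid X_i]\le3/8$. Also $\Pr[Y_i\ne\bot]=2\alpha L$ for every $\eta$.

**Lemma 5.** *The family (7) satisfies (6) with $\kappa=C\alpha/\rho=C4^{-L}$.*

*Proof.* Write $\pi(x)=P(x)(1+f_x)$ and $\Psi(f)=(1+f)\ln(1+f)-f$. Then $\mathcal D:=D(\pi\|P)=\sum_xP(x)\Psi(f_x)$. We use three elementary bounds:

- $\Psi(f)\ge f^2/4$ for $|f|\le1$;
- $\Psi(f)\ge1/4$ for $f\ge1$;
- $\Psi(f)\ge\frac f2\ln(1+f)$ for $f\ge0$.

The left side of (6) is $\sum_tE_t^2/D_t$, where

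$$E_t=\alpha\sum_{\ell,s}2^{-\ell}W(s,t)(f_{\ell,s}-f_\bot),\qquad D_t\ge\frac\alpha2\Big(Lq(t)(1+f_\bot)+\sum_{\ell,s}\nu(s,t)(1+f_{\ell,s})\Big).$$

*Case 1: $f_\bot<-1/2$.* The event $X\ne\bot$ has probability above $1/2$ under $\pi$ and at most $1/(12L)$ under $P$. Thus $\mathcal D\ge\frac12\ln(12L)-\ln2\ge\lambda/10$.

Let $P'$ be the derivative of (7) in $\eta$. By Cauchy–Schwarz,

$$\sum_t\frac{E_t^2}{D_t}\le\sum_x(1+f_x)\sum_t\frac{P'(x,t)^2}{P_\eta(x,t)}.$$

By (4), the inner sum is at most $8\alpha\lambda4^{-\ell}p(s)$ for $x=(\ell,s)$, and at most $32\alpha\lambda/L$ for $x=\bot$. Both are at most $8\lambda(\alpha/\rho)P(x)$. The total is at most $8\lambda\alpha/\rho\le80(\alpha/\rho)\mathcal D$.

*Case 2: $f_\bot\ge-1/2$.* Call $(\ell,s)$ *high* if $f_{\ell,s}>\sqrt L$. Write $E_t=\alpha\sum_sa_sW(s,t)+E_t^{\rm hi}$, where

$$a_s=\sum_\ell2^{-\ell}\big(f_{\ell,s}\mathbf 1[f_{\ell,s}\le\sqrt L]-f_\bot\big),\qquad E_t^{\rm hi}=\alpha\sum_{\rm high}2^{-\ell}W(s,t)f_{\ell,s}.$$

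Fix $s$ and put $\Phi_s=\sum_\ell4^{-\ell}\Psi(f_{\ell,s})$. The sum $a_s$ has three parts.

- The terms with $f_{\ell,s}\le1$ have squared sum at most $4L\Phi_s$, by Cauchy–Schwarz.
- The terms with $1<f_{\ell,s}\le\sqrt L$ sum to at most $2\sqrt L\,2^{-\ell^*}$, where $\ell^*$ is their least level. Their squared sum is thus at most $16L\Phi_s$.
- The terms in $f_\bot$ have squared sum at most $16\Psi(f_\bot)$, since $f_\bot\le1/11$.

Hence $\sum_sp(s)a_s^2\le48L\mathcal D/\rho$. Using $D_t\ge\alpha Lq(t)/4$ and (5), we get

$$\sum_t\frac{(\alpha\sum_sa_sW(s,t))^2}{D_t}\le\frac{64\alpha}L\sum_sp(s)a_s^2\le C\frac\alpha\rho\mathcal D.$$

For the high terms, use $D_t\ge\frac\alpha2\sum_{\rm high}\nu(s,t)f_{\ell,s}$. Cauchy–Schwarz and (4) give

$$\sum_t\frac{(E_t^{\rm hi})^2}{D_t}\le2\alpha\sum_t\sum_{\rm high}4^{-\ell}\frac{W(s,t)^2}{\nu(s,t)}f_{\ell,s}\le8\alpha\lambda\sum_{\rm high}4^{-\ell}p(s)f_{\ell,s}.$$

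A high value satisfies $\Psi(f)\ge\frac f4\ln(1+L)\ge\lambda f/20$. The last sum is therefore at most $160(\alpha/\rho)\mathcal D$. Combining the two parts of $E_t$ proves the lemma. ∎

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that, for every $\Omega\ne0$, $r\ge1$, $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-3}$,*

$$S_2\ge S_1\ge c\,\varepsilon^{-2}(R_1+K).$$

*In this range, therefore, $S_1=\Theta(\varepsilon^{-2}(R_1+K))$.*

*Proof.* **The term $K$.** Draw $N=\lceil\varepsilon^{-3}\rceil$ items independently from (7), and put $\zeta=\varepsilon N2^{-L}$.

We have $\mathbb E\|u\|^2=N/16$ and $\mathbb E\|v\|^2=N4^{-L}/8$. By Cauchy–Schwarz and Markov's inequality, $\varepsilon\|u\|\|v\|\le10\zeta$ with probability at least $0.99$. Since $4^L\le4\varepsilon^{-1/2}$, we also have $\operatorname{Var}(uv_\Omega)\le N/16\le\zeta^2$. So the estimate is within $20\zeta$ of $\mathbb E_\eta uv_\Omega$ with probability above $0.6$.

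By (7),

$$\mathbb E_\eta uv_\Omega=\mathbb E_0uv_\Omega+\eta N4^{-L}V/16.$$

Take $\eta_1=1000\,\varepsilon2^L/V\le2000\,\varepsilon^{3/4}$. This is at most $1/(8\sqrt\lambda)$ if $\varepsilon_0$ is small. The means at $0$ and $\eta_1$ differ by $62.5\zeta$. Comparing the estimate with their midpoint gives a test $G$ with $\mathbb E_{\eta_1}G-\mathbb E_0G\ge0.2$. Fix all coins so that this inequality persists.

Let $M$ consist of the sketch of $u$ and the integer $\|u\|^2\le N4^L$. Then $G$ is a function of $(M,Y)$, and $H(M)\le S_1+O(\log(1/\varepsilon))$. Lemmas 4 and 5 give

$$0.2\le\eta_1\sqrt{C4^{-L}H(M)},\qquad\text{so}\qquad H(M)\ge cV^2/\varepsilon^2.$$

For small $\varepsilon_0$ it follows that

$$S_1\ge c\,\varepsilon^{-2}\max\{1,K\}.\tag{8}$$

**The term $R_1$.** We reconstruct bits from subset sums, following Dinur and Nissim (PODS 2003). Let $m$ be the largest even integer at most $10^{-4}\varepsilon^{-2}$. We may assume $m\ge625$. Let $u$ give rating 1 to items $1,\dots,m$, with stamps $s_1,\dots,s_m$. Let $M$ consist of a constant number of independent sketches of $u$, enough for the median estimate to fail with probability at most $10^{-3}$.

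Suppose a decoder knows $M$ and stamps $t_j$ for $j$ in a set $J\subseteq[m]$ with $|J|\ge m/2$. Put $x_j=\Omega(s_j,t_j)$. For each $J'\subseteq J$, the decoder can estimate $\sum_{j\in J'}x_j$ within $\varepsilon m$. Call a vector in $\{0,1\}^J$ *consistent* if its subset sums are within $\varepsilon m$ of at least 90% of these estimates. The vector $x$ is consistent with probability at least $0.99$.

Let two consistent vectors differ in $d\ge1$ places. Their sums over a random subset are within $2\varepsilon m$ of each other with probability at least $0.8$. The difference is a shifted binomial variable, which takes each value with probability at most $d^{-1/2}$. Thus $0.8\sqrt d\le4\varepsilon m+1$, which forces $d\le m/100$. By choosing any consistent vector, the decoder errs on at most a $0.03$ fraction of $J$ in expectation.

Now let $\mu$ be any distribution on pairs of stamps, and draw the $(s_j,t_j)$ independently from $\mu$. Choose a uniform permutation $\pi$ of $[m]$ and a uniform $a\in\{m/2+1,\dots,m\}$. Put $J=\pi([a])$ and $i=\pi(a)$. Given $J$, the index $i$ is uniform in $J$, so $x_i$ is decoded with error at most $0.03$.

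Let $U$ comprise all sketching coins, $\pi$, $a$, and the pairs indexed by $J\setminus\{i\}$. It is independent of $(s_i,t_i)$. Given their partners $s_j$, the revealed $t_j$ carry no information about $(s_i,M)$. The chain rule therefore gives

$$I(s_i;M\mid U)=\frac2m\sum_{a>m/2}I\big(s_{\pi(a)};M\mid\text{coins},\pi,s_{\pi(1)},\dots,s_{\pi(a-1)}\big)=O(S_1/m).$$

We use the following theorem (P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory 2010). For finite random variables $(s,M)$, with shared randomness, a holder of $s$ can send one message of expected length $O(I(s;M)+1)$ from which the receiver samples $M$ with its exact conditional law.

Make $U$ public and apply this theorem conditionally on $U$. Given $s_i$ and $U$, the variable $M$ is independent of $t_i$. So the holder of $t_i$ can run the decoder on the sampled $M$. Cut off messages longer than ten times their expected length. The resulting one-way protocol has length $O(1+\varepsilon^2S_1)$ and error at most $0.13$ under $\mu$.

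As $\mu$ was arbitrary, Yao's minimax principle gives $R_1=O(1+\varepsilon^2S_1)$. By (8), the additive 1 can be dropped. ∎

### Time Windows and Rating Scales

**Corollary 1.** *Let $\mathcal T=\{0,\dots,T\}$ and $\Omega(s,t)=\mathbf 1[0\le t-s\le\tau]$, with an integer $2\le\tau\le T$. For $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-3}$, both $S_1$ and $S_2$ are*

$$\Theta\big(\varepsilon^{-2}(\log\tau+\min\{\log^2\tau,\lambda\})\big).$$

*If $\tau\ge\log\min\{r,1/\varepsilon\}$, this equals $\Theta(\varepsilon^{-2}\log\tau)$, and the one-pass algorithm attains it up to $O(\log nr)$ additional bits.*

*Proof.* Write $s=x(\tau+1)+a$ and $t=y(\tau+1)+b$ with $0\le a,b\le\tau$. Then

$$\Omega(s,t)=\mathbf 1[a\le b]\,\mathbf 1[y=x]+\mathbf 1[a>b]\,\mathbf 1[y=x+1].\tag{9}$$

Sending $a$, $b$ and constant-length hashes of $x$, $x+1$ and $y$ shows that $R_1,R_2=O(\log\tau)$. On $\{0,\dots,\tau\}$ the constraint is the comparison function. Its one-way randomized complexity is at least $c\log\tau$ (P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson, JCSS 1998).

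It remains to compute $K$. Split each comparison in (9) according to the first bit, if any, in which $a$ and $b$ differ. This writes $\Omega$ as a sum of $O(\log\tau)$ matrices, each formed from inner products of standard basis vectors and zero vectors. Hence $\gamma_2(\Omega)=O(\log\tau)$. The choices $B=\Omega$ and $B=0$ give $K=O(\min\{\log^2\tau,\lambda\})$.

Conversely, if $\|\Omega-B\|_\infty>1/4$, the objective in (1) exceeds $\lambda/16$. Otherwise $B(s,t)-B(t,s)\ge1/2$ for $0\le s<t\le\tau$, and we use the classical test for triangular matrices (Kwapień and Pełczyński, 1970). By Hilbert's inequality, the matrix with zero diagonal and other entries $1/(t-s)$ has operator norm at most $\pi$. So

$$\pi(\tau+1)\gamma_2(B)\ge\sum_{0\le s<t\le\tau}\frac{B(s,t)-B(t,s)}{t-s}\ge c\,\tau\log\tau.$$

Thus $K=\Theta(\min\{\log^2\tau,\lambda\})$, and Theorems 2 and 3 apply. Under the last hypothesis $\lambda\le\log(2+\tau)$, and Theorem 1 gives the final claim. ∎

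**Corollary 2.** *Under the hypotheses of Theorem 3, if $r=O(1)$ then $S_1=\Theta(R_1/\varepsilon^2)$. If $r$ and $1/\varepsilon$ are so large that $\lambda\ge|\mathcal T|$, then $S_1$ and $S_2$ are both $\Theta(\gamma_2(\Omega)^2/\varepsilon^2)$.*

*Proof.* In the first case $K\le\lambda=O(1)$. In the second, the inequality $\gamma_2(A)\le\sqrt{|\mathcal T|}\,\|A\|_\infty$ gives $\frac12\gamma_2(\Omega)^2\le K\le\gamma_2(\Omega)^2$. Averaging and truncating the code of Lemma 1(b) gives $R_2=O(\gamma_2(\Omega)^2)$. ∎

The results concern worst-case additive error for ratings that are never revised or deleted. Two questions remain open. When both users are sketched under a general constraint, the bounds leave a gap if $R_2$ is much larger than $R_1+K$. When $\lambda$ is much larger than $\log\tau$, we do not know whether the optimal time-window sketch can be built in one pass with memory of the same order.
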